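# A Short Proof of the Oracle Property in the Additive Hazards Model with Stratified Case-Cohort Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni & Cai (2018) used empirical process techniques to obtain the oracle property of a penalized estimator in the additive hazards model under stratified case-cohort sampling. We give a short proof whose only limit theorem is Lyapunov's central limit theorem. It keeps their growth rate $d_n^2/n\to0$ for the number of parameters, their sampling without replacement and their time-dependent weights. One second-moment expansion controls both the score and the Hessian.

We assume bounded covariates, eigenvalue bounds, and the usual conditions on the tuning parameters and the smallest signal. The strata are finite in number and of nonrandom size, each with a subcohort of order $n$ and a probability of complete follow-up bounded away from zero. The penalty may be SCAD or a general penalty satisfying local regularity conditions, which we state.

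**Keywords:** Additive Hazards Model; Case-Cohort Design; Diverging Dimension; Hoeffding Projection; Oracle Property; SCAD

## 1 Introduction

When covariates are expensive, a cohort study can measure them only on the cases and on a random subcohort. This design is due to Prentice (1986), and Borgan et al. (2000) studied its stratified form. For investigators who want differences in risk, Kulich & Lin (2000) adapted the additive hazards estimator of Lin & Ying (1994) to case-cohort data. Ni & Cai (2018) added a penalty such as the smoothly clipped absolute deviation (SCAD) penalty of Fan & Li (2001). Their main theorem is the oracle property: if the dimension satisfies $d_n^2/n\to0$, the estimator identifies the zero coefficients and is asymptotically normal on the others.

Three features make this theorem difficult. The sampling indicators are dependent, the weights depend on eventual case status and so are not predictable, and the dimension grows. The existing tools for these difficulties are substantial. Self & Prentice (1988) combined martingale and finite population limit theorems for the Cox model. Breslow & Wellner (2007) treated stratified sampling without replacement through weighted bootstrap empirical processes. Nan & Wellner (2013) handled nonpredictable weights through Donsker classes, in fixed dimension and under Bernoulli sampling. Lin & Lv (2013) used empirical processes for the additive model with a full cohort. They allow far more covariates than subjects, but with bounded eigenvalues their normality theorem requires $o(n^{1/3})$ nonzero coefficients. Ni & Cai (2018) also rely on empirical processes.

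In this paper we prove the oracle property without these tools. We first fix the subcohort, which by symmetry leaves the law of the loss function unchanged and makes the subjects independent. We then observe that the score, and the Hessian applied to a vector, are integrals of the same process against two different measures. Each coordinate of this process is a rational function of finitely many bounded averages. One Taylor expansion at fixed time therefore handles both. The argument needs no supremum over time, no bounded variation of the covariates, no finite population limit theorem and no formula for the influence function.

The individual devices are classical. Relabelling exchangeable subjects is a standard step. The expansion is of the type introduced by von Mises (1947), and the projection is that of Hoeffding (1948). Hait (2026) uses a related V-statistic reduction for a Cox risk set, together with bounds uniform in time. The passage from the score and Hessian to the penalized estimator follows Fan & Li (2001) and Fan & Peng (2004). Our contribution is Lemma 1 and its two applications in Lemma 2, which supply all the probability that the theorem needs.

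Ni & Cai (2018) list their regularity conditions in a Web appendix that was not available to us. We therefore state ours in full in Appendix A.1. They are of the customary kind, but we do not claim that they match that list word for word.

## 2 The Additive Hazards Model and the Sampling Design

The cohort consists of subjects $i=1,\dots,n$ in a fixed number $S$ of strata, with nonrandom sizes $n_1,\dots,n_S$. Write $s(i)$ for the stratum of subject $i$. If the stratum labels are random, all statements and expectations below are conditional on them.

Subject $i$ has failure time $T_i$, censoring time $C_i\le\tau$ and a predictable covariate process $Z_i(t)\in\mathbb R^{d_n}$, where $\tau<\infty$ is the end of the study. Put
$$X_i=\min(T_i,C_i),\quad \Delta_i=I(T_i\le C_i),\quad N_i(t)=\Delta_iI(X_i\le t),\quad Y_i(t)=I(X_i\ge t).$$
The records $O_i=(X_i,\Delta_i,Z_i(\cdot))$ are independent, and identically distributed within each stratum. Their laws may depend on $n$.

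In every stratum the hazard is $h_i(t)=h_0(t)+\beta_0^TZ_i(t)\ge0$, and censoring is independent given the covariates. Thus
$$M_i(t)=N_i(t)-\Lambda_i(t),\qquad \Lambda_i(t)=\int_0^tY_i(u)h_i(u)\,du,$$
is a martingale. We write $\beta_0=(\beta_{0,I}^T,\beta_{0,II}^T)^T$, where the $k_n$ components of $\beta_{0,I}$ are nonzero and $\beta_{0,II}=0$.

Independently of the records and across strata, a simple random sample of size $\tilde n_s$ is drawn without replacement from stratum $s$. Let $\xi_i$ indicate selection and let $\alpha_s=\tilde n_s/n_s$. With $Y_i^0=(1-\Delta_i)Y_i$, define
$$\hat\alpha_s(t)=\frac{\sum_{s(i)=s}\xi_iY_i^0(t)}{\sum_{s(i)=s}Y_i^0(t)},\qquad \rho_i(t)=\Delta_i+\frac{(1-\Delta_i)\xi_i}{\hat\alpha_{s(i)}(t)},\qquad \tilde Z(t)=\frac{\sum_i\rho_i(t)Y_i(t)Z_i(t)}{\sum_i\rho_i(t)Y_i(t)}.$$
If no sampled noncase of stratum $s$ is at risk, we set $1/\hat\alpha_s(t)=0$. This choice has no effect on $\rho_iY_i$. We set $\tilde Z(t)=0$ if its denominator vanishes. It follows that, always,
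$$0\le\rho_i(t)\le n,\qquad \sum_i\rho_i(t)Y_i(t)\{Z_i(t)-\tilde Z(t)\}=0. \tag{1}$$
From now on, integrals are over $[0,\tau]$, and we often omit the argument $t$.

## 3 Variable Selection under the Case-Cohort Design

### 3.1 Penalized loss function

With $a^{\otimes2}=aa^T$, let
$$\tilde A_n=\sum_i\int\rho_iY_i(Z_i-\tilde Z)^{\otimes2}\,dt,\qquad \tilde b_n=\sum_i\int(Z_i-\tilde Z)\,dN_i .$$
The loss is $\tilde L_n(\beta)=\frac12\beta^T\tilde A_n\beta-\beta^T\tilde b_n$, a weighted version of that in Martinussen & Scheike (2009). The objective function is
$$\tilde Q_n(\beta)=\tilde L_n(\beta)+n\sum_{j=1}^{d_n}P_{\lambda_{nj}}(|\beta_j|), \tag{2}$$
where each $P_\lambda$ is continuous and nonnegative on $[0,\infty)$, with $P_\lambda(0)=0$. The factor $n$ is not printed in equation (2) of Ni & Cai (2018), but it is the scaling used in their limit statement and their sandwich formula. For SCAD, $P'_\lambda(\theta)=\min\{\lambda,(a\lambda-\theta)_+/(a-1)\}$ for $\theta>0$, with $a>2$ fixed.

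### 3.2 Asymptotic Properties of the Estimator

Let $U_n=\tilde b_n-\tilde A_n\beta_0$, the negative gradient of $\tilde L_n$ at $\beta_0$. Define
$$e_n(t)=\frac{\sum_iE\{Y_i(t)Z_i(t)\}}{\sum_iE\{Y_i(t)\}},\qquad \mathcal A_n=\frac1n\sum_iE\int Y_i(Z_i-e_n)^{\otimes2}dt,\qquad \Gamma_n=\operatorname{Var}(n^{-1/2}U_n).$$
Note that $\Gamma_n$ is the exact finite-sample variance. The leading $k_n\times k_n$ blocks are $\mathcal A_{n11}$ and $\Gamma_{n11}$. For the penalty, put
$$\Phi_n=\big(P'_{\lambda_{nj}}(|\beta_{0j}|)\operatorname{sgn}\beta_{0j}\big)_{j\le k_n},\qquad \Psi_n=\operatorname{diag}\big(P''_{\lambda_{nj}}(|\beta_{0j}|)\big)_{j\le k_n}.$$
Let $\phi_n$ and $\psi_n$ be the largest absolute entries of $\Phi_n$ and $\Psi_n$, and let $r_n=d_n^{1/2}(n^{-1/2}+\phi_n)$. Finally, let $\bar\psi_n(r)$ be the least number in $[0,\infty]$ such that
$$P_{\lambda_{nj}}(|\beta_{0j}+x|)-P_{\lambda_{nj}}(|\beta_{0j}|)\ge-\phi_n|x|-\bar\psi_n(r)x^2\qquad(j\le k_n,\ 0<|x|\le r). \tag{3}$$

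Conditions (A) to (C) of Appendix A.1 concern the design, the boundedness of the covariates and the eigenvalues. Conditions (D) and (E) concern the penalty and the smallest signal. The first theorem gives existence and a rate.

**Theorem 1.** *Suppose that Conditions (A) to (C) hold, $d_n^2/n\to0$, and $\bar\psi_n(Mr_n)\to0$ for every fixed $M>0$. Then there is an estimator $\hat\beta_n$ that is a local minimizer of $\tilde Q_n$ with probability tending to one and satisfies $\|\hat\beta_n-\beta_0\|=O_p(r_n)$.*

The hypothesis on $\bar\psi_n$ is a locally uniform version of the hypothesis $\psi_n\to0$ in Theorem 1 of Ni & Cai (2018). Section 4 shows that the pointwise version alone is insufficient. The uniform version holds automatically in the setting of the main theorem, which follows.

**Theorem 2.** *Suppose that Conditions (A) to (E) hold and that*
$$d_n^2/n\to0,\qquad \psi_n\to0,\qquad \phi_n=O(n^{-1/2}),\qquad (n/d_n)^{1/2}\min_{j\le d_n}\lambda_{nj}\to\infty .$$
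*Then, with probability tending to one, $\tilde Q_n$ has an $(n/d_n)^{1/2}$-consistent local minimizer. Every such local minimizer $\hat\beta_n=(\hat\beta_{n,I}^T,\hat\beta_{n,II}^T)^T$ has the following properties.*

*(i) $\operatorname{pr}(\hat\beta_{n,II}=0)\to1$.*

*(ii) For every sequence of nonrandom unit vectors $u_n\in\mathbb R^{k_n}$,*
$$n^{1/2}u_n^T\Gamma_{n11}^{-1/2}(\mathcal A_{n11}+\Psi_n)\{\hat\beta_{n,I}-\beta_{0,I}+(\mathcal A_{n11}+\Psi_n)^{-1}\Phi_n\}\to N(0,1)$$
*in distribution.*

The SCAD penalty has slope $\lambda$ on $(0,\lambda)$ and is constant on $(a\lambda,\infty)$. It therefore satisfies (D) and the smoothness part of (E). The signal part of (E) gives $\Phi_n=0$ and $\Psi_n=0$ for large $n$, so for SCAD statement (ii) becomes
$$n^{1/2}u_n^T\Gamma_{n11}^{-1/2}\mathcal A_{n11}(\hat\beta_{n,I}-\beta_{0,I})\to N(0,1).$$

## 4 Discussion

Two features of the proof let it reach the full statement. First, the remainder in Lemma 1 is small in mean square. This permits normalization by the exact variance $\Gamma_n$ without computing it. Second, the Hessian is controlled in one direction at a time. The resulting error in Theorem 2(ii) has order $d_n/n^{1/2}$, whereas entrywise bounds would give $d_n^{3/2}/n^{1/2}$ and require $d_n^3/n\to0$.

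For a general penalty, some local regularity of the kind in (D) and (E) is unavoidable. Take a fixed model satisfying (A) to (C) with $\Gamma_n$ uniformly positive definite. By Lemma 2, the unpenalized estimator $\tilde\beta_n=\tilde A_n^{-1}\tilde b_n$ is asymptotically normal. Let $\lambda=n^{-1/4}$ and $P_\lambda(\theta)=\lambda\min(\theta,\gamma_n)$. In both examples below, $\phi_n=\psi_n=0$ for large $n$.

* Let $d_n=2$, $k_n=1$ and $\gamma_n=1/n$. Then $P'_\lambda(0+)=\lambda$. Nevertheless, with probability tending to one, $\tilde\beta_n$ is a local minimizer of $\tilde Q_n$ with no zero component. A condition on the slope at $0+$ alone therefore cannot replace (D).
* Let $d_n=k_n=1$, $\beta_0>0$ and $\gamma_n=\beta_0-1/n$. With probability tending to $1/2$ we have $\tilde\beta_n<\gamma_n$, and $\tilde Q_n$ is strictly increasing to the right of $\tilde\beta_n-n\lambda/\tilde A_n$. No $n^{1/2}$-consistent local minimizer then exists. Derivatives at $|\beta_{0j}|$ alone therefore cannot replace (3) or the smoothness in (E).

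The estimator itself is unchanged, so we refer to Ni & Cai (2018) for computation, tuning and numerical results.

## Appendix

### A.1 Regularity Conditions

Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. There are constants $0<c\le1$ and $K_0<\infty$ such that the following hold for all large $n$.

**(A)** $\int h_0\,dt<\infty$. Moreover, $\tilde n_s\ge cn$ for every $s$, and $\operatorname{pr}(X_i\ge\tau)\ge c$ for every $i$.

**(B)** $|Z_{ij}(t)|\le K_0$ for all $i$, $j$ and $t\le\tau$, almost surely.

**(C)** The eigenvalues of $\mathcal A_n$ lie in $[c,K_0]$, and those of $\Gamma_{n11}$ are at least $c$.

**(D)** For $j>k_n$, the function $P_{\lambda_{nj}}$ is differentiable on $(0,c\lambda_{nj})$, with derivative at least $c\lambda_{nj}$.

**(E)** $\min_{j\le k_n}|\beta_{0j}|/\lambda_{nj}\to\infty$. For $j\le k_n$, the derivative $P''_{\lambda_{nj}}$ exists and is $K_0$-Lipschitz on $(K_0\lambda_{nj},\infty)$.

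Condition (A) keeps $\hat\alpha_s(t)$ meaningful up to time $\tau$. A failure exactly at $\tau$ has probability zero, so (A) gives $EY_i^0(t)\ge c$. It also gives $\alpha_s\ge c$ and $n_s\ge cn$. Condition (D) is a uniform form of Condition (A) of Fan & Peng (2004), and (E) combines their Conditions (D) and (H).

Below, $K$ denotes a constant that may change from line to line and depends only on $c$, $K_0$, $S$ and $\tau$. We use two standard facts.

* *Compensator identity.* If $f$ is predictable and either nonnegative or bounded, then $E\int f\,dN_i=E\int f\,d\Lambda_i$.
* *Lyapunov's theorem.* If for each $n$ the variables $\zeta_{ni}$ are independent and centered, $\sum_iE\zeta_{ni}^2\to1$ and $\sum_iE\zeta_{ni}^4\to0$, then $\sum_i\zeta_{ni}\to N(0,1)$ in distribution.

### A.2 Lemmas

The pair $(\tilde A_n,\tilde b_n)$ is unchanged when subjects are relabelled within strata. The records are independent of $\xi=(\xi_1,\dots,\xi_n)$ and exchangeable within strata. Hence the conditional law of $(\tilde A_n,\tilde b_n)$ given $\xi$ is the same for every possible $\xi$, and equals its unconditional law. Lemma 2 concerns only this law, so **throughout this subsection we take $\xi$ to be nonrandom**.

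**Lemma 1.** *Assume (A) and (B). Let $\mu_i$ be a finite signed measure on $[0,\tau]$, determined from $O_i$ by a measurable rule common to all subjects. Let $V_i$ be its total variation, and suppose $m^2=\max_iEV_i^2<\infty$. Then*
$$\sum_i\int\rho_i(Z_i-\tilde Z)\,d\mu_i=\sum_iE\int(Z_i-e_n)\,d\mu_i+\sum_i\eta_i+R, \tag{4}$$
*where $\eta_i$ is a centered function of $O_i$ alone, and*
$$\|\eta_i\|\le Kd_n^{1/2}(V_i+m),\qquad E\|R\|^2\le Kd_nm^2 .$$
*In particular, $E\|\sum_i\eta_i+R\|^2\le Knd_nm^2$.*

*Proof.* It suffices to treat one coordinate and prove the bounds without the factors involving $d_n$. So let $Z_i$, $\tilde Z$ and $e_n$ denote one fixed coordinate. In this proof, both $i$ and $j$ index subjects.

*Step 1: expansion at fixed time.* Consider the $3S+2$ averages
$$p=\frac1n\sum_i\Delta_iY_i,\qquad q=\frac1n\sum_i\Delta_iY_iZ_i,\qquad (x_s,y_s,z_s)=\frac1n\sum_{s(i)=s}Y_i^0\,(\xi_i,\,1,\,\xi_iZ_i).$$
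Collect them in a vector $\bar W(t)=n^{-1}\sum_iW_i(t)$, where $W_i(t)$ is a bounded function of $O_i$. Put $D=\bar W-E\bar W$. When every $x_s$ is positive,
$$\rho_j(Z_j-\tilde Z)=\Big\{\Delta_j+(1-\Delta_j)\xi_j\frac{y_{s(j)}}{x_{s(j)}}\Big\}\Big\{Z_j-\frac{q+\sum_sz_sy_s/x_s}{p+\sum_sy_s}\Big\}. \tag{5}$$
Regard the right side as a function of $\bar W$, with coefficients determined by $O_j$ and $t$. Subjects in a stratum are identically distributed, so $Ex_s=\alpha_sEy_s\ge c^2$ and $Ez_s=\alpha_sn^{-1}\sum_{s(i)=s}E(Y_i^0Z_i)$. The value of the function at $E\bar W$ is therefore
$$g_j=\{\Delta_j+(1-\Delta_j)\xi_j/\alpha_{s(j)}\}(Z_j-e_n).$$
Let $\dot g_j$ be its gradient at that point. Both $g_j(t)$ and $\dot g_j(t)$ are functions of $O_j$ alone, bounded by $K$. We claim that
$$\rho_j(Z_j-\tilde Z)=g_j+\dot g_j^TD+\varepsilon_j,\qquad |\varepsilon_j|\le K\|D\|^2+Kn\|D\|^4. \tag{6}$$
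On the ball $\|D\|\le c^2/(2S+2)$, all denominators in (5) are at least $c^2/2$. The second derivatives are then bounded, and Taylor's theorem gives $|\varepsilon_j|\le K\|D\|^2$. Off this ball, (1) and (B) give $|\varepsilon_j|\le Kn$, which is at most a constant times $n\|D\|^4$. This proves (6).

*Step 2: the remainder.* Given $O_j$, the vector $nD(t)$ is a bounded term plus a sum of $n-1$ independent, bounded, centered vectors. In the expansion of an even power of any coordinate of that sum, terms in which some index occurs only once have mean zero. Counting the other terms gives
$$E\{\|D(t)\|^4\mid O_j\}\le Kn^{-2},\qquad E\{\|D(t)\|^8\mid O_j\}\le Kn^{-4}.$$
Thus $E\{\varepsilon_j(t)^2\mid O_j\}\le Kn^{-2}$ for every $t$. Since $\mu_j$ is determined by $O_j$, the Cauchy–Schwarz inequality and Fubini's theorem give
$$E\Big(\int\varepsilon_j\,d\mu_j\Big)^2\le E\Big[V_j\int E(\varepsilon_j^2\mid O_j)\,d|\mu_j|\Big]\le Km^2n^{-2}.$$
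By the triangle inequality, $R_1=\sum_j\int\varepsilon_j\,d\mu_j$ has $L^2$ norm at most $Km$.

*Step 3: the linear term.* We have
$$\sum_j\int\dot g_j^TD\,d\mu_j=\frac1n\sum_{i,j}\kappa_{ij},\qquad \kappa_{ij}=\int\dot g_j^T(W_i-EW_i)\,d\mu_j,\qquad |\kappa_{ij}|\le KV_j .$$
The diagonal part $R_2=n^{-1}\sum_j\kappa_{jj}$ has $L^2$ norm at most $Km$.

For $i\ne j$, independence gives $E(\kappa_{ij}\mid O_j)=0$. Hence $\bar\kappa_{ij}=E(\kappa_{ij}\mid O_i)$ is centered, and it is bounded by $Km$. The difference $\kappa_{ij}-\bar\kappa_{ij}$ has conditional mean zero given $O_i$, and also given $O_j$. Two such differences are uncorrelated unless they involve the same unordered pair of subjects. Therefore
$$R_3=\frac1n\sum_{i\ne j}(\kappa_{ij}-\bar\kappa_{ij})\quad\text{satisfies}\quad ER_3^2\le\frac2{n^2}\sum_{i\ne j}E(\kappa_{ij}-\bar\kappa_{ij})^2\le Km^2 .$$

Now set $R=R_1+R_2+R_3$ and
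$$\eta_i=\int g_i\,d\mu_i-E\int g_i\,d\mu_i+\frac1n\sum_{j\ne i}\bar\kappa_{ij}.$$
Then $ER^2\le Km^2$ and $|\eta_i|\le K(V_i+m)$. Because $\sum_{s(i)=s}\xi_i/\alpha_s=n_s$ and subjects in a stratum are identically distributed,
$$\sum_iE\int g_i\,d\mu_i=\sum_iE\int(Z_i-e_n)\,d\mu_i .$$
Integrating (6) against $\mu_j$ and summing over $j$ gives (4). The last assertion follows because the $\eta_i$ are independent and centered. ∎

**Lemma 2.** *Assume (A) to (C) and $d_n^2/n\to0$, and put $H_n=\tilde A_n/n$.*

*(a) $E\|U_n\|^2\le Knd_n$.*

*(b) If $v_n$ is nonrandom, $\|v_n\|=O(1)$ and $v_n^T\Gamma_nv_n=1$, then $n^{-1/2}v_n^TU_n\to N(0,1)$ in distribution.*

*(c) $E\|(H_n-\mathcal A_n)v\|^2\le K\|v\|^2d_n/n$ for every nonrandom $v$. Consequently $\|H_n-\mathcal A_n\|\to0$ in probability.*

*Proof.* By (1), and because $\rho_i\,dN_i=dN_i$,
$$U_n=\sum_i\int\rho_i(Z_i-\tilde Z)\,dM_i,\qquad \tilde A_nv=\sum_i\int\rho_i(Z_i-\tilde Z)\,Y_iv^T(Z_i-e_n)\,dt .$$
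Both have the form of the left side of (4).

First take $\mu_i=M_i$, so that $V_i\le1+\Lambda_i(\tau)$. For integers $\nu\ge1$, the compensator identity gives
$$E\Lambda_i(\tau)^\nu=\nu E\int\Lambda_i^{\nu-1}d\Lambda_i=\nu E\int\Lambda_i^{\nu-1}dN_i\le\nu E\Lambda_i(\tau)^{\nu-1}.$$
Hence $E\Lambda_i(\tau)^4\le24$ and $EV_i^4\le K$. The same identity gives $E\int(Z_i-e_n)\,dM_i=0$. Lemma 1 now yields
$$U_n=\sum_i\eta_i+R,\qquad E\|\eta_i\|^4\le Kd_n^2,\qquad E\|R\|^2\le Kd_n,$$
and it also yields (a).

For (b), the $L^2$ norm of $n^{-1/2}v_n^TR$ is $O\{(d_n/n)^{1/2}\}$, which tends to zero. Since $n^{-1/2}v_n^TU_n$ has variance one, the variance of $n^{-1/2}\sum_iv_n^T\eta_i$ tends to one. Moreover,
$$\sum_iE(n^{-1/2}v_n^T\eta_i)^4=O(d_n^2/n)\to0 .$$
Lyapunov's theorem gives (b).

Next take $d\mu_i=Y_iv^T(Z_i-e_n)\,dt$. The first term on the right of (4) is then $n\mathcal A_nv$. By the Cauchy–Schwarz inequality, (A) and (C),
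$$EV_i^2\le\tau E\int Y_i\{v^T(Z_i-e_n)\}^2dt\le\tau\,\frac n{n_{s(i)}}\,v^T\mathcal A_nv\le K\|v\|^2 .$$
The last assertion of Lemma 1 gives the bound in (c). Summing that bound over the coordinate vectors gives $E\|H_n-\mathcal A_n\|_F^2\le Kd_n^2/n\to0$. ∎

### A.3 Proofs of the Theorems

**Proof of Theorem 1.** Let $\hat r_n=(8/c)(\|U_n\|/n+r_n)$, which is $O_p(r_n)$ by Lemma 2(a). Since $\bar\psi_n$ is nondecreasing, $\bar\psi_n(\hat r_n)\to0$ in probability. By Lemma 2(c), with probability tending to one, the eigenvalues of $H_n$ are at least $3c/4$ and $\bar\psi_n(\hat r_n)\le c/8$.

On this event, let $\|\delta\|=\hat r_n$. Using (3) for $j\le k_n$ and the nonnegativity of the penalty for $j>k_n$, we obtain
$$\begin{aligned}\frac{\tilde Q_n(\beta_0+\delta)-\tilde Q_n(\beta_0)}n&\ge\frac12\delta^TH_n\delta-\Big(\frac{\|U_n\|}n+k_n^{1/2}\phi_n\Big)\hat r_n-\bar\psi_n(\hat r_n)\hat r_n^2\\&\ge\Big(\frac{3c}8-\frac c8-\frac c8\Big)\hat r_n^2>0 .\end{aligned}$$
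Let $\hat\beta_n$ minimize $\tilde Q_n$ over the closed ball of radius $\hat r_n$ about $\beta_0$. On the event above it lies in the interior, so it is a local minimizer. ∎

**Proof of Theorem 2.** For $j\le k_n$, put $f_j(x)=P_{\lambda_{nj}}(|\beta_{0j}+x|)$. By (E), for large $n$,
$$|f_j'(x)-\Phi_{n,j}-\Psi_{n,jj}x|\le K_0x^2\qquad(|x|\le|\beta_{0j}|/2). \tag{7}$$
Here $r_n=O\{(d_n/n)^{1/2}\}$, which is of smaller order than both $\min_j\lambda_{nj}$ and $\min_{j\le k_n}|\beta_{0j}|$. Integrating (7) gives $\bar\psi_n(Mr_n)\le\psi_n+K_0Mr_n\to0$ for every fixed $M$. Theorem 1 therefore gives existence.

Let $\hat\beta_n$ be any $(n/d_n)^{1/2}$-consistent local minimizer, and put $\hat\delta=\hat\beta_n-\beta_0$. The gradient of $\tilde L_n/n$ at $\hat\beta_n$ is $G=H_n\hat\delta-U_n/n$. By Lemma 2 and (C), $\|G\|=O_p\{(d_n/n)^{1/2}\}$. Hence, with probability tending to one,
$$\max(\|\hat\delta\|,\|G\|)<c\min_j\lambda_{nj},\qquad \|\hat\delta\|<\min_{j\le k_n}|\beta_{0j}|/2 .$$
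We work on this event.

(i) Suppose $\hat\beta_{nj}\ne0$ for some $j>k_n$. Then $0<|\hat\beta_{nj}|<c\lambda_{nj}$, so $\tilde Q_n$ is differentiable in coordinate $j$ at $\hat\beta_n$, and that derivative must vanish. This gives $P'_{\lambda_{nj}}(|\hat\beta_{nj}|)=|G_j|<c\lambda_{nj}$, contradicting (D). Thus $\hat\beta_{n,II}=0$.

(ii) For $j\le k_n$, stationarity reads $G_j+f_j'(\hat\delta_j)=0$. By (i) and (7),
$$(\mathcal A_{n11}+\Psi_n)\hat\delta_I+\Phi_n=U_{n,I}/n-\{(H_n-\mathcal A_n)\hat\delta\}_I+\omega,\qquad\|\omega\|\le K_0\|\hat\delta\|^2, \tag{8}$$
where the subscript $I$ selects the first $k_n$ coordinates. The matrix $\mathcal A_{n11}+\Psi_n$ is invertible for large $n$, because $\psi_n\to0$.

Let $v_n\in\mathbb R^{d_n}$ be $\Gamma_{n11}^{-1/2}u_n$ padded with zeros. Then $\|v_n\|\le c^{-1/2}$ and $v_n^T\Gamma_nv_n=1$. Multiply (8) by $n^{1/2}u_n^T\Gamma_{n11}^{-1/2}$. The left side becomes the statistic in (ii). Since $H_n-\mathcal A_n$ is symmetric, the right side differs from $n^{-1/2}v_n^TU_n$ by at most
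$$n^{1/2}\|(H_n-\mathcal A_n)v_n\|\,\|\hat\delta\|+Kn^{1/2}\|\hat\delta\|^2=O_p(d_n/n^{1/2})=o_p(1),$$
by Lemma 2(c). Lemma 2(b) completes the proof. ∎

## References

Borgan Ø, Langholz B, Samuelsen SO, Goldstein L, Pogoda J. Exposure stratified case-cohort designs. Lifetime Data Analysis. 2000; 6:39–58.

Breslow NE, Wellner JA. Weighted likelihood for semiparametric models and two-phase stratified samples, with application to Cox regression. Scandinavian Journal of Statistics. 2007; 34:86–102.

Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. Journal of the American Statistical Association. 2001; 96:1348–1360.

Fan J, Peng H. Nonconcave penalized likelihood with a diverging number of parameters. The Annals of Statistics. 2004; 32:928–961.

Hait S. Orthogonal validation-augmented Cox regression with internally validated failure indicators: cross-fitted estimation, risk-set linearization, and validation design. 2026; arXiv:2608.28839.

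Hoeffding W. A class of statistics with asymptotically normal distribution. The Annals of Mathematical Statistics. 1948; 19:293–325.

Kulich M, Lin DY. Additive hazards regression for case-cohort studies. Biometrika. 2000; 87:73–87.

Lin DY, Ying Z. Semiparametric analysis of the additive risk model. Biometrika. 1994; 81:61–71.

Lin W, Lv J. High-dimensional sparse additive hazards regression. Journal of the American Statistical Association. 2013; 108:247–264.

Martinussen T, Scheike TH. Covariate selection for the semiparametric additive risk model. Scandinavian Journal of Statistics. 2009; 36:602–619.

Nan B, Wellner JA. A general semiparametric Z-estimation approach for case-cohort studies. Statistica Sinica. 2013; 23:1155–1180.

Ni A, Cai J. A regularized variable selection procedure in additive hazards model with stratified case-cohort design. Lifetime Data Analysis. 2018; 24:443–463.

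Prentice RL. A case-cohort design for epidemiologic cohort studies and disease prevention trials. Biometrika. 1986; 73:1–11.

Self SG, Prentice RL. Asymptotic distribution theory and efficiency results for case-cohort studies. The Annals of Statistics. 1988; 16:64–81.

von Mises R. On the asymptotic distribution of differentiable statistical functions. The Annals of Mathematical Statistics. 1947; 18:309–348.
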